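# Trading memory for records in schema matching on streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaroszewicz, Ivantysynova and Scheffer showed that a sample from two data streams suffices to find the $k$ best partners of every attribute, up to an additive error $\varepsilon$. We ask how many records this takes for a matcher with $M$ bits of memory and a write-only output. Records are i.i.d., each schema has $n\le M$ attributes, and all bounds ignore polylogarithmic factors. For the Euclidean similarity, with at least $1/\varepsilon$ possible values and $k\ge\min\{n,\varepsilon^{-2}\}$, the optimal number of records is
$$\frac1{\varepsilon^2}\Big(1+\frac{n^2}{M^2}\min\{\sqrt M,1/\varepsilon\}\Big).$$
The upper bound holds for every $k$. For shorter lists we prove a weaker lower bound. The permuted Euclidean similarity, which ignores the names of values, behaves differently. For every $k$, the optimal $\varepsilon^{-2}$ records suffice with only $n+\varepsilon^{-1/2}$ bits in total.

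## 1. Introduction

Instance-level schema matching pairs up the attributes of two databases by comparing the values that they take. Jaroszewicz, Ivantysynova and Scheffer [13] gave this task a precise form for data streams. Their FSM algorithm reads a sample and returns, for each attribute, a ranked list of $k$ candidates that is correct up to an error $\varepsilon$.

FSM economizes on records, but it keeps a count for every value of every attribute. A stream processor must also economize on memory. The two resources can be exchanged, because a statistic that has been discarded can be measured again on later records. We study the rate of this exchange for two similarity metrics of [13].

Let each schema have $n$ attributes, let $M\ge n$ bits be available, and put $D=\min\{\sqrt M,1/\varepsilon\}$. For the Euclidean similarity, standard streaming tools solve the problem with about $\varepsilon^{-2}(1+n^2D^2/M^2)$ records. We replace $D^2$ by $D$. Our main result is that no algorithm improves on this by more than polylogarithmic factors, provided that $k\ge\min\{n,\varepsilon^{-2}\}$ and attributes can take $1/\varepsilon$ values. The lower bound allows randomization, unlimited computation, and data-dependent stopping as in progressive FSM. It assumes that the algorithm cannot read back its own output.

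The permuted Euclidean similarity maximizes over all ways of renaming the values. It appears to be the harder metric, since it requires sorting the frequencies. We show that it needs less memory. When $n\ge\varepsilon^{-1/2}$, polylogarithmically many bits per attribute suffice at the optimal number of records, again up to polylogarithmic factors. The same memory and number of records suffice for the weighted metric used in the experiments of [13].

Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the lower bound and Section 5 the algorithms. Section 6 compares the bounds, and Section 7 concludes. The appendices contain the proofs.

## 2. Related work

The matching problem and the metrics come from [13], which proves no lower bounds and does not analyze memory. Matching with uninterpreted values was studied earlier by Kang and Naughton [14].

There are two standard ways to save memory. A frequency summary [4,15] with about $1/\varepsilon$ counters per attribute, built from about $\varepsilon^{-2}$ records, determines both similarities to within $\varepsilon$. One can therefore compare blocks of $\varepsilon M$ attributes at a time. For the Euclidean similarity one can instead count collisions for $M$ pairs of attributes at a time. The better of these methods gives the bound with $D^2$ above. Chen, Indyk and Woodruff [3] study label-free summaries of a single worst-case stream.

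Trade-offs between memory and samples are known for collision probability [5], distribution testing [7], prediction with experts [19], and planted structures [9]. The closest result is that of Dagan and Shamir [6]. They show that finding a pair with sufficiently small correlation $\varepsilon$ among $n$ coordinates takes about $n^2/(M\varepsilon^2)$ samples, so that keeping a counter for each pair under test is optimal. Their problem concerns the joint distribution of a record. Our similarities depend only on the marginals, and we obtain a different trade-off.

Our lower bound follows the method of Borodin and Cook [2], which bounds the correct output that a short stretch of a computation can produce. The counting of rows and columns resembles arguments for matrix multiplication [1,12]. The hard distributions use the paired perturbations of Paninski [17], and each side indexes into the other, as in the double-indexing function of Gopalan et al. [10]. Two further difficulties arise here. Every record gives some information about every attribute, and the algorithm may choose which pairs to report.

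Our algorithms use recursive blocking as in [8]. The second one also uses subsampling at geometric rates to locate ranks [11], and a variational formula for the sum of the largest entries of a vector [16].

## 3. Approximately optimal matching with bounded memory

The schemas $R$ and $S$ have attributes $r_1,\dots,r_n$ and $s_1,\dots,s_n$, with values in $[d]=\{1,\dots,d\}$. Each step delivers one row of each stream. We call these two rows together a *record*. Records are independent and identically distributed, and the attributes within a record may be dependent.

Let $P_i$ and $Q_j$ be the distributions of $r_i$ and $s_j$. The Euclidean and permuted Euclidean similarities are
$$f^E(r_i,s_j)=2-\|P_i-Q_j\|_2^2,\qquad f^{\pi E}(r_i,s_j)=2-\|P_i^\downarrow-Q_j^\downarrow\|_2^2,$$
where $\downarrow$ sorts a vector in decreasing order. Throughout, $n,d\ge2$, $1\le k\le n$, and $0<\varepsilon,\delta\le1/10$.

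**Definition 1. Approximately Optimal Matching [13].** *A matching gives every attribute an ordered list of $k$ attributes of the other schema, and it orders the attributes of each schema. It is approximately optimal if the following conditions hold.*

1. *For each list, the similarity of an omitted attribute exceeds that of a listed attribute by at most $\varepsilon$.*
2. *Within a list, the similarity of a later entry exceeds that of an earlier entry by at most $\varepsilon$.*
3. *Within the order of a schema, the best similarity of a later attribute exceeds that of an earlier attribute by at most $\varepsilon$.*

The lists may be larger than the memory, so we must say how they are delivered.

**Definition 2. Matcher with Bounded Memory.** *A matcher with $M$ bits carries a state in $\{0,1\}^M$ from step to step. Its action may depend on this state, the current record, the step number, and a random string. In each step it may append triples $(i,j,\text{score})$ to a write-only tape, and it may halt.*

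*The final score of a pair is the largest score written for it. The list of an attribute consists of its $k$ written partners of highest final score, in decreasing order, with ties broken by index. Each schema is ordered by the best scores of its attributes. On every instance, the result must be approximately optimal with probability at least $1-\delta$.*

Sorting the finished tape is not charged to the matcher. Our lower bound uses only the lists of $r_1,\dots,r_n$. It therefore also covers algorithms that print these lists directly, since minus the position can serve as a score.

The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(nd/(\varepsilon\delta))$. Our algorithms write each of the $n^2$ similarities once, with error at most $\varepsilon/2$, which implies all three conditions of Definition 1. With $\tilde O(nk)$ further bits they can keep the lists in memory instead of using the tape.

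## 4. A lower bound

**Theorem 1.** *Let $M\ge n$ and $d\ge1/\varepsilon$. For every matcher for $f^E$ with $M$ bits, there is an instance on which the expected number of records read is*
$$\tilde\Omega\left(\frac1{\varepsilon^2}\Big(1+\frac{n^2}{M^2}\min\Big\{\sqrt{\frac{Mk}{n}},\frac1\varepsilon\Big\}\Big)\right).\tag{1}$$
*The hidden factor is a power of $\log(n/\varepsilon)$.*

We describe the hard instances and their properties here. The proofs are in Appendix A.

### 4.1. Hard instances

Let $\lambda=\lceil C\ln(n/\varepsilon)\rceil$ for a sufficiently large absolute constant $C$. Put
$$h=\lambda^2,\qquad \kappa=\lfloor k/16\rfloor,\qquad K=\left\lfloor\min\Big\{\sqrt{M\kappa/n},\ \frac1{4\lambda^3\varepsilon}\Big\}\right\rfloor .$$
Assume that $\kappa\ge\lambda$ and $K\ge\lambda^6$. The other cases will follow from an elementary bound. Define
$$\mu=\frac{4\kappa}n,\qquad \rho=\sqrt\mu,\qquad \gamma=4hK\varepsilon,\qquad q=\Big\lfloor\frac K{\lambda^4}\Big\rfloor,\qquad T=\Big\lfloor\frac K{\lambda\gamma^2}\Big\rfloor .$$
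Then $n^{-1/2}\le\rho\le1/2$ and $\gamma\le1/\lambda$. Let $\beta$ satisfy $(1-\beta)^h=\rho$. The inequalities $1-\beta h\le\rho\le e^{-\beta h}$ give $1/(2h)\le\beta\le1/2$.

Attribute $r_i$ has a *hidden set* $x_i\subseteq[K]$ and a *probe* $a_i\subseteq[K]$. Attribute $s_j$ has a hidden set $y_j$ and a probe $b_j$. A hidden set contains each element with probability $\beta$, and a probe is a uniformly random set of size $h$. All these choices are independent.

The domain is $\{1,2\}\times[K]\times\{+,-\}$, which has $4K\le d$ values. Write $\chi_x(u)=-1$ if $u\in x$, and $\chi_x(u)=1$ otherwise. The nonzero probabilities are
$$P_i(1,u,\pm)=\frac{1\pm\gamma\chi_{x_i}(u)}{4K},\qquad P_i(2,u,+)=\frac1{2h}\quad\text{for }u\in a_i,$$
$$Q_j(2,u,\pm)=\frac{1\pm\gamma\chi_{y_j}(u)}{4K},\qquad Q_j(1,u,+)=\frac1{2h}\quad\text{for }u\in b_j.$$
The attributes of a record are drawn independently.

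All these vectors have the same norm, and
$$\langle P_i,Q_j\rangle=\frac{h(1+\gamma)-\gamma\big(|x_i\cap b_j|+|y_j\cap a_i|\big)}{4hK}.$$
Hence, for a number $f_0$ that does not depend on $i$ or $j$,
$$f^E(r_i,s_j)=f_0-2\varepsilon\big(|x_i\cap b_j|+|y_j\cap a_i|\big).\tag{2}$$
Call $r_i$ and $s_j$ *compatible* if both intersections are empty. Every compatible pair is better than every incompatible pair by at least $2\varepsilon$.

### 4.2. Progress within a window

The first lemma says that compatible pairs are plentiful but are not concentrated on few attributes.

**Lemma 1.** *With probability at least $0.95$, the following statements hold.*

1. *For every $t\le q$, the probes of any $t$ attributes of one schema cover at least $t(h-\lambda)$ elements.*
2. *Every attribute has between $\kappa$ and $10\kappa$ compatible partners.*
3. *For every $\ell\le n$, any $\ell$ attributes of $R$ and $\ell$ attributes of $S$ span $O(\mu\ell^2+q\ell+\kappa\lambda\ell/q)$ compatible pairs.*

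Cut the stream into *windows* of $T$ records. One window reveals little about any element of a hidden set. Intuitively, the matcher must rely on its memory, which can describe the hidden sets of about $M/K$ attributes. These attributes span about $\mu(M/K)^2$ compatible pairs.

The second lemma makes this precise, however the memory is used. Call $(r_i,s_j)$ a *leading pair* if $s_j$ is among the first $\kappa$ entries of the final list of $r_i$.

**Lemma 2.** *Fix a matcher with $M$ bits. With probability at least $0.7$ over the instance, the records and the random string, each of the first $n^2$ windows writes the final scores of only $O(\mu\lambda^{10}M^2/K^2)$ leading pairs, and the matching is approximately optimal.*

There are $\mu n^2/4$ leading pairs. Up to powers of $\lambda$, the matcher thus needs $(nK/M)^2$ windows of $1/(K\varepsilon^2)$ records each.

## 5. Matching algorithms

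Frequent values are few, but measuring their probabilities to within $\varepsilon$ takes many records. Rare values are numerous, but they are measured quickly. Both algorithms therefore retain the frequent values for a long time, and repeatedly discard and relearn the rare ones.

Let $L=\lceil C\ln(nd/(\varepsilon\delta))\rceil$ and $\eta=1/\lceil300/\varepsilon\rceil$. Each algorithm chooses powers of two $W\ge n$ and $m^*\le W$, and an accuracy $\sigma_m$ for each *level* $m=1,2,4,\dots,m^*$. At level $m$, each schema is cut into consecutive blocks of $W/m$ attributes, of which the last may be shorter.

Each attribute has a *dictionary* of values with estimated probabilities, which is initially empty. The computation is Match$(1,R,S)$, given in Table 1.

**Table 1. Recursive matching**

> **Extend$(m,\sigma)$**, for one attribute:
> 1. *Collect.* Read $mL$ records. A value is new if it occurs in them and is not in the dictionary.
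> 2. *Count.* Read $L/(m\sigma^2)$ further records, rounded up to a power of two. Enter each new value $v$ with its relative frequency $\tilde p_v$ in these records.
>
> **Match$(m,I,J)$**, for blocks $I$ of $R$ and $J$ of $S$:
> 1. Run Extend$(m,\sigma_m)$ for all attributes of $I\cup J$, on the same records.
> 2. For $f^{\pi E}$ only, run Summarize$(m)$ from Table 2 in the same way.
> 3. If $m=m^*$, write scores for $I\times J$. Otherwise call Match$(2m,I',J')$ for each pair of level-$2m$ blocks $I'\subseteq I$, $J'\subseteq J$ in turn.
> 4. Delete what Steps 1 and 2 stored.

### 5.1. Euclidean similarity

Let $W$ be the least power of two with $W\ge M$. Let $m^*$ be the largest power of two not exceeding $\min\{\sqrt W,1/\varepsilon\}$, and let $\sigma_m=\eta$. At the last level, the contribution of values outside the dictionaries is estimated from a short additional sample.

**Theorem 2.** *For every $M\ge n$ and every $k$, there is a matcher for $f^E$ that uses $\tilde O(M)$ bits and reads*
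$$\tilde O\left(\frac1{\varepsilon^2}\Big(1+\frac{n^2}{M^2}\min\{\sqrt M,1/\varepsilon\}\Big)\right)\tag{3}$$
*records.*

Appendix B gives the estimator for the last level and proves the theorem.

### 5.2. Permuted Euclidean similarity

Now let $m^*$ be the least power of two with $(m^*)^2\eta\ge1$, and let $W$ be the least power of two with $W\ge\max\{n,m^*\}$. We use the coarser accuracies
$$\sigma_m=\eta\sqrt m .$$
A call at level $m$ then takes $\tilde O(1/(m\varepsilon)^2)$ records, and there are at most $m^2$ such calls. The task is to recover accuracy $\varepsilon$ from these noisier estimates.

For a distribution $(p_v)$ and real $t$, put
$$H(t)=\sum_{v\in[d]}(p_v-t)_+ .$$
This function determines the sorted distribution. We estimate it on the grid $\Gamma=\{\eta,2\eta,\dots,2\}$.

The errors of values far above $t$ largely cancel. The noise is harmful only if $t$ is very small, if few probabilities exceed $t$, or if many probabilities lie close to $t$. Each level identifies these thresholds and stores its own answers for them. It leaves all other thresholds to the next, noisier level. Table 2 does this with $\tilde O(m)$ bits per attribute.

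**Table 2. Summarizing an attribute at level $m$, with $\sigma=\sigma_m$**

> **Scan:** Draw an $L$-wise independent hash function from $[d]$ to strings of $\lceil\log_2(2/\eta)\rceil$ bits. Report all dictionary entries. Run Visit$(0)$ and Visit$(1)$.
>
> **Visit$(u)$**, for a bit string $u$, with $m'=m2^{|u|}$:
> 1. Run Extend$(m',\sigma)$, treating as new only values whose hash begins with $u$. Report the new entries.
> 2. If $m'\sigma<1$, run Visit$(u0)$ and Visit$(u1)$.
> 3. Delete the entries made in Step 1.
>
> **Summarize$(m)$:**
> 1. Scan. For each rate $2^{-g}$ with $0\le g\le\lceil\log_2d\rceil$, sample the reports independently at that rate and keep the $\lceil5L\sqrt m\rceil$ largest sampled estimates. Call the kept numbers *knots*.
> 2. *Mark* each $t\in\Gamma$ that is at most $5m\eta$ or lies within $5\sigma$ of a knot.
> 3. Scan again. Define $H_m(t)=\sum_v(\tilde p_v-t)_+$ from this scan, with $\tilde p_v=0$ for unreported values. Accumulate $H_m(t)$ for each marked $t$. Also keep the $m$ largest estimates, padded with zeros, and let $z$ be the least of them.

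Say that level $m$ *covers* $t$ if $t$ is marked or $t\ge z$. In either case $H_m(t)$ can be computed from the stored data.

**Lemma 3.** *With probability at least $1-\delta/2$, the following holds for every last-level call and each of its attributes. Every $t\in\Gamma$ is covered by some level on the current recursion path. If $m$ is the first such level, then $\hat H(t)=H_m(t)$ satisfies*
$$H(t+4\eta)\le\hat H(t)\le H(t-4\eta).\tag{4}$$

**Theorem 3.** *For every $k$, there is a matcher for $f^{\pi E}$ that uses $\tilde O(n+\varepsilon^{-1/2})$ bits and reads $\tilde O(\varepsilon^{-2})$ records. Every matcher for $f^{\pi E}$, whatever its memory, reads $\Omega(\varepsilon^{-2})$ records in expectation on some instance.*

Both statements are proved in Appendix C.

### 5.3. Weighted sums

The experiments of [13] average $f^{\pi E}$ with a hashed bigram metric and a character proportion metric. Each of these two is $2$ minus the squared distance between vectors of means of $[0,1]$-valued variables. The vectors have length $10$ and $4$, respectively. By Hoeffding's inequality, $\tilde O(\varepsilon^{-2})$ records and $\tilde O(n)$ bits suffice to estimate all these means to within $\eta$. The upper bound of Theorem 3 therefore holds for every convex combination of the three metrics.

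## 6. Comparison of the bounds

**Corollary 1.** *Consider $f^E$ with $d\ge1/\varepsilon$ and memory budgets $M\ge n$.*

1. *If $k\ge\min\{n,\varepsilon^{-2}\}$, then (3) is optimal, up to polylogarithmic factors in memory and records.*
2. *If $k\ge\min\{n,\varepsilon^{-3/2}\}$, then the memory needed to match from $\tilde O(\varepsilon^{-2})$ records is $\tilde\Theta(\min\{n^{4/3},n/\sqrt\varepsilon\})$.*

*Proof.* In the first case $Mk/n\ge\min\{M,\varepsilon^{-2}\}$, so (1) and (3) agree. For the second case, (1) is $\tilde O(\varepsilon^{-2})$ only if $M/n=\tilde\Omega(\min\{k^{1/3},\varepsilon^{-1/2}\})$. Conversely, (3) is $\tilde O(\varepsilon^{-2})$ when $M/n\ge\min\{n^{1/3},\varepsilon^{-1/2}\}$. □

Table 3 shows the two ends of the trade-off.

**Table 3. Costs for $n\ge k\ge\varepsilon^{-2}$ and $d\ge1/\varepsilon$, without polylogarithmic factors**

| Method | Bits at $\varepsilon^{-2}$ records | Records at $n$ bits |
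|---|---|---|
| Counters for pairs, $f^E$ | $n^2$ | $n\varepsilon^{-2}$ |
| Frequency summaries, either metric | $n/\varepsilon$ | $\varepsilon^{-4}$ |
| Theorems 1 and 2, $f^E$ (optimal) | $n/\sqrt\varepsilon$ | $\varepsilon^{-3}$ |
| Theorem 3, $f^{\pi E}$ | $n$ | $\varepsilon^{-2}$ |

## 7. Conclusion

For long candidate lists, large domains and $M\ge n$, we have determined how the number of records for Euclidean matching depends on memory, up to polylogarithmic factors. For the permuted Euclidean metric and $n\ge\varepsilon^{-1/2}$, memory of roughly the size of one record already allows an essentially optimal number of records.

The Euclidean problem is not settled for short lists. At $\tilde O(\varepsilon^{-2})$ records, Theorem 1 forces about $\min\{k^{1/3},\varepsilon^{-1/2}\}$ bits per attribute, which says nothing new when $k=1$. Like other arguments of the Borodin–Cook type, ours needs more output than memory. Yu and Zhan [20] discuss the obstacles to going beyond that method. We have also not optimized the logarithmic factors, and we make no claim about performance at practical sizes.

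## Appendix A. Proof of Theorem 1

We use Bernstein's inequality in the following form. Suppose that independent variables each differ from their mean by at most $B$ and have total variance at most $V$. Then their sum deviates from its mean by $a$ or more with probability at most $2\exp(-a^2/(2V+2Ba/3))$.

We need two further standard facts. The first is the moment bound underlying [18].

**Lemma 4.** *Let $Y$ count how many of $\nu$ events occur. If any $q$ of them occur together with probability at most $\alpha^q$, where $\alpha>0$, then $\Pr[Y\ge e\alpha\nu+q]\le e^{-q}$.*

*Proof.* Assume $\nu\ge1$. The nonnegative variable $Y(Y-1)\cdots(Y-q+1)$ has mean at most $(\alpha\nu)^q$. On the stated event it is at least $(e\alpha\nu)^q$. Apply Markov's inequality. □

**Lemma 5.** *For either metric and any memory, a matcher reads $\Omega(\varepsilon^{-2})$ records in expectation on some instance.*

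*Proof.* Let every $r_i$ be constant with value $1$. Independently for each $j$, let $s_j$ equal $1$ with probability $\theta_j\ge1/2$, and $2$ otherwise. Both similarities equal $2-2(1-\theta_j)^2$.

Consider the two instances with $\{\theta_1,\theta_2\}=\{3/4+\varepsilon,\,3/4-\varepsilon\}$ and all other $\theta_j=1/2$. The best partner of $r_1$ leads by at least $2\varepsilon$. So the first entry of a correct list identifies the instance.

Suppose that the expected number of records is at most $N$ on both instances. Stopping after $10N$ records gives a test with error at most $1/5$. The Kullback–Leibler divergence per record is $O(\varepsilon^2)$, so Pinsker's inequality gives $N=\Omega(\varepsilon^{-2})$. □

### Proof of Lemma 1

Each failure probability below is made as small as required by the choice of $C$.

*Statement 1.* Fix $t\le q$ probes and expose their $ht$ elements one at a time. Given the past, an element lies in an earlier probe with probability at most
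$$\frac{h(q-1)}{K-h}\le\frac{hq}K\le\lambda^{-2}.$$
The probability of at least $\lambda t$ such repetitions is at most
$$\binom{ht}{\lambda t}\lambda^{-2\lambda t}\le(e/\lambda)^{\lambda t}\le e^{-\lambda t}.$$
Sum over the at most $2n^t$ choices of probes and over $t$.

*Statement 2.* By Hoeffding's inequality, $|x_i|/K$ is within $1/(20h)$ of $\beta$, except with probability $2e^{-\lambda^2/200}$. Fix such an $x_i$ and any $a_i$. The attributes $s_j$ are then compatible with $r_i$ independently, each with probability
$$\rho\prod_{t=0}^{h-1}\Big(1-\frac{|x_i|}{K-t}\Big).$$
Replacing $K-t$ by $K$ changes a factor by at most $h/(K-h)\le1/(20h)$. Each factor therefore equals $(1-\beta)(1+\theta)$ for some $|\theta|\le1/(5h)$, and the probability lies in $[0.8\mu,1.25\mu]$.

The expected number of partners thus lies in $[3.2\kappa,5\kappa]$. By the Chernoff bound, the actual number lies in $[\kappa,10\kappa]$ except with probability $e^{-\Omega(\lambda)}$. The same argument applies to each $s_j$. Sum over the $2n$ attributes.

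*Statement 3.* Fix probes that satisfy Statement 1. A hidden set avoids $q$ given probes with probability at most
$$(1-\beta)^{q(h-\lambda)}=\rho^{q(1-1/\lambda)}\le(2\rho)^q.\tag{5}$$
Fix index sets $I$ and $J$ of size $\ell$. Call $j\in J$ *bad* if $y_j$ avoids $a_i$ for at least $2e\rho\ell+q$ indices $i\in I$. These events are independent. By (5) and Lemma 4, each has probability at most $e^{-q}$.

Next fix all the sets $y_j$. For $i\in I$, let $J_i$ consist of the $j\in J$ that are not bad and satisfy $y_j\cap a_i=\emptyset$. Then
$$\sum_{i\in I}|J_i|\le\ell(2e\rho\ell+q).$$
Call $i$ *bad* if $x_i$ avoids $b_j$ for at least $2e\rho|J_i|+q$ indices $j\in J_i$. These events are again independent, and each has probability at most $e^{-q}$.

On each side, the probability of at least $\lambda\ell/q$ bad indices is at most $2^\ell e^{-\lambda\ell}$. A union bound over $\ell$ and the at most $n^{2\ell}$ choices of $(I,J)$ excludes this event for all choices.

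By Statement 2, at most $20\kappa\lambda\ell/q$ compatible pairs then have a bad index. The number of other compatible pairs in $I\times J$ is at most
$$\sum_{i\in I}(2e\rho|J_i|+q)\le2e\rho\ell(2e\rho\ell+q)+q\ell=O(\mu\ell^2+q\ell).\qquad□$$

### Proof of Lemma 2

*Step 1: one window leaves each hidden bit uncertain.* Fix a window. Let $\mathcal F$ consist of the probes, the matcher's random string, and the records of this window. Earlier records are not included.

Let $N_+$ and $N_-$ count the occurrences of $(1,u,+)$ and $(1,u,-)$ in attribute $r_i$ during the window. The bit $\mathbf 1[u\in x_i]$ enters the likelihood only through the factor
$$(1+\gamma\chi_{x_i}(u))^{N_+}(1-\gamma\chi_{x_i}(u))^{N_-}.$$
The same holds for the bits of each $y_j$. Hence all hidden bits are independent given $\mathcal F$.

For a fixed instance, $N_+-N_-$ has variance at most $T/(2K)\le1/(2\lambda\gamma^2)$. Its mean has absolute value $\gamma T/(2K)\le1/(6\gamma)$. Bernstein's inequality with $B=2$ and $a=1/(6\gamma)$ gives
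$$\Pr\big[\,|N_+-N_-|>1/(3\gamma)\,\big]\le2e^{-\lambda/44}.$$
Since $\ln\frac{1+\gamma}{1-\gamma}\le3\gamma$, the likelihood ratio of the bit otherwise lies in $[1/e,e]$. In that case
$$\Pr[u\in x_i\mid\mathcal F]\ge\beta/e\ge1/(6h).\tag{6}$$
By a union bound, with probability at least $0.95$, (6) holds for all $2nK$ hidden bits in each of the first $n^2$ windows.

*Step 2: a widely spread set of pairs is unlikely to be compatible.* View a set $E$ of pairs as a bipartite graph on the attributes, and define
$$w(E)=\sum_{\text{attributes }r}\min\{\deg_E(r),q\}.$$
Fix a value of $\mathcal F$ for which Statement 1 of Lemma 1 holds and (6) holds for all bits. Let $E$ be determined by $\mathcal F$.

If all pairs in $E$ are compatible, each hidden set avoids the probes of all neighbors of its attribute. Since $h-\lambda\ge h/2$, this forces at least $h\,w(E)/2$ specified hidden bits to be zero. Therefore
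$$\Pr[\text{all pairs in }E\text{ are compatible}\mid\mathcal F]\le e^{-w(E)/12}.\tag{7}$$

*Step 3: the matcher has few sets to choose from.* Run the matcher through the window from each of its $2^M$ possible states. For each $r_i$, rank the partners written in this run by their best score in the run, with ties broken by index. Choose an initial segment of length at most $\kappa$ from each of the $n$ rankings, and take the union of the resulting pairs.

The sets obtained in this way form a family determined by $\mathcal F$. Since $M\ge n$, the family has at most $2^M(\kappa+1)^n\le e^{\lambda M}$ members.

Put $Z=24\lambda M$. By (7), except with probability $e^{-\lambda M}$, every member that consists of compatible pairs has $w(E)\le Z$. Summed over $n^2$ windows, this failure probability is below $0.05$.

Thus, with probability at least $0.7$, this conclusion holds in all these windows, the statements of Lemma 1 hold, and the matching is approximately optimal. Assume these events from now on.

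*Step 4: the actual output.* Every leading pair is compatible. Otherwise, by Statement 2, some compatible partner of $r_i$ would be omitted from its list or would follow an incompatible entry. By (2), this would violate condition 1 or 2 of Definition 1.

For a given window, let $E$ consist of the pairs $(r_i,s_j)$ whose best score in this window would place them at or ahead of the $\kappa$-th entry of the final list of $r_i$. All these pairs are leading. The set $E$ includes every leading pair whose final score is written in the window. It also belongs to the family of Step 3, so $w(E)\le Z$.

At most $Z$ pairs of $E$ have an endpoint of degree less than $q$. At most $Z/q$ attributes have degree at least $q$. Statement 3, with $\ell=\min\{n,\lfloor Z/q\rfloor\}$, gives
$$|E|=O\big(Z+\mu Z^2/q^2+\kappa\lambda Z/q^2\big).$$
The middle term dominates, because
$$q^2\le M\kappa/n\le\mu Z\qquad\text{and}\qquad\kappa\lambda=\mu n\lambda/4\le\mu Z.$$
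As $q\ge K/(2\lambda^4)$, we obtain $|E|=O(\mu\lambda^{10}M^2/K^2)$. □

### Completion of the proof

Lemma 5 gives the first term of (1). Write the second term as $\Phi/\varepsilon^2$, where
$$\Phi=\frac{n^2}{M^2}\min\{\sqrt{Mk/n},\,1/\varepsilon\}.$$
If $\kappa<\lambda$, then $\Phi\le\sqrt k\le4\sqrt\lambda$, and Lemma 5 suffices. Otherwise $\kappa\ge k/32$, and so $\Phi=O(\lambda^3(K+1)n^2/M^2)$. If $K<\lambda^6$, then $\Phi=O(\lambda^9)$, and Lemma 5 again suffices.

In the remaining case Lemma 2 applies. There are $n\kappa=\mu n^2/4$ leading pairs. So with probability at least $0.7$, the matcher enters at least
$$w_0=\frac{c\,n^2K^2}{\lambda^{10}M^2}$$
windows, for an absolute constant $0<c\le1$. Here we use that $w_0\le n^2$.

If $w_0<2$, then $\Phi=O(\lambda^{13})$, and Lemma 5 suffices once more. If $w_0\ge2$, we use $T\ge1/(32\lambda^5K\varepsilon^2)$. The expected number of records is then at least
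$$0.7\,(w_0-1)\,T=\Omega\Big(\frac{n^2K}{\lambda^{15}M^2\varepsilon^2}\Big)=\Omega\Big(\frac{\Phi}{\lambda^{18}\varepsilon^2}\Big).$$
This is an average over instances, so it holds for some fixed instance. □

## Appendix B. Proof of Theorem 2

### Properties shared by both algorithms

We call an event *likely* if it fails with probability $e^{-\Omega(L)}$. We use only $\mathrm{poly}(n,d,1/\varepsilon)$ such events. For large $C$, they hold simultaneously with probability at least $1-\delta/2$.

Every call Extend$(m,\sigma)$ will satisfy $m\sigma\le2$, and so it reads $O(L/(m\sigma^2))$ records. The steps used for collecting and for counting are fixed in advance.

A value of probability at least $1/m$ is missed by a collection phase with probability at most $e^{-L}$. We assume that no such miss occurs. After Step 1 of Match at level $m$, the dictionary then contains every value of probability at least $1/m$. Consequently, each value entered at level $m$ has probability at most $2/m$.

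**Lemma 6.** *Condition on all collection records and hash functions. Consider some calls of Extend for one attribute, each with accuracy parameter at most $\sigma$. Suppose that they enter each value at most once, and that a call with first parameter $m$ enters only values of probability at most $2/m$. Then, for each fixed set $A$ of entered values, it is likely that*
$$\Big|\sum_{v\in A}(\tilde p_v-p_v)\Big|\le\sigma\sqrt{|A|}.$$

*Proof.* Let $T_v$ be the length of the counting phase of $v$. The assumptions give $p_v/T_v\le2\sigma^2/L$ and $1/T_v\le2\sigma/L$.

A counting record contributes $1/T_v$ to $\sum_{v\in A}\tilde p_v$ if it shows a value $v\in A$ that is being counted at that step. Otherwise it contributes zero. These contributions are independent and lie in $[0,2\sigma/L]$. Their sum has mean $\sum_{v\in A}p_v$ and variance at most $\sum_{v\in A}p_v/T_v\le2|A|\sigma^2/L$. Bernstein's inequality bounds the failure probability by $2e^{-L/6}$. □

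### The last level

Use the parameters of Section 5.1. Lemma 6, applied to singletons, shows that every dictionary estimate is within $\eta$ of the truth.

Let $P$ and $Q$ be the distributions of two attributes in a last-level call, with dictionaries $\mathcal D$ and $\mathcal D'$. The two attributes may coincide. For $v\in\mathcal D$, let $\hat p_v$ be $(\tilde p_v-\eta)_+$ rounded down to a multiple of $\eta$. Put $\hat p_v=0$ elsewhere. Let $P'$ agree with $\hat p$ on $\mathcal D$ and with $P$ outside $\mathcal D$. Define $\hat q$ and $Q'$ in the same way.

Then $0\le P'\le P$ and $\|P-P'\|_\infty\le3\eta$, and likewise for $Q$. Hence
$$0\le\langle P,Q\rangle-\langle P',Q'\rangle=\langle P-P',Q\rangle+\langle P',Q-Q'\rangle\le6\eta.$$

Take $X\sim P$ and $Y\sim Q$ from two different fresh records, and put
$$\zeta=\mathbf 1[Y\notin\mathcal D']\,\hat p_Y+\mathbf 1[X\notin\mathcal D]\,\hat q_X+\mathbf 1[X=Y\notin\mathcal D\cup\mathcal D'].$$
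Splitting the domain according to membership in the two dictionaries shows that
$$\langle P',Q'\rangle=\langle\hat p,\hat q\rangle+\mathbb E\zeta .$$
Values outside a dictionary have probability less than $1/m^*$, so $\mathbb E\zeta\le3/m^*$. Since $0\le\zeta\le3$, the variance of $\zeta$ is at most $9/m^*$.

Average $\zeta$ over $T^*=\lceil L/(m^*\eta^2)\rceil$ pairs of records, which are shared by all attribute pairs of the call. By Bernstein's inequality, the error exceeds $\eta$ with probability at most $2e^{-L/20}$. We obtain $\langle P,Q\rangle$, $\langle P,P\rangle$ and $\langle Q,Q\rangle$ to within $7\eta$ each. This gives $f^E$ to within $28\eta\le\varepsilon/2$.

### Memory and records

On the current recursion path, level $m$ stores at most $mL$ entries for each of at most $2W/m$ attributes. Over all levels, this is $\tilde O(W)$ bits.

For the last level there are two cases. If $m^*>\sqrt W/2$, the call has $O(W)$ attribute pairs, and we keep a running sum for each. Otherwise $m^*>1/(2\varepsilon)$, so $T^*=O(Lm^*)$. We then store the $2T^*$ observed values of each attribute in the call and process the pairs one at a time. Both cases take $\tilde O(W)=\tilde O(M)$ bits.

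Level $m$ has $\lceil nm/W\rceil^2$ calls. Each reads $\tilde O(1/(m\varepsilon^2))$ records, excluding its recursive calls. The total is
$$\tilde O\Big(\sum_{m=1,2,4,\dots,m^*}\Big(1+\frac{n^2m^2}{W^2}\Big)\frac1{m\varepsilon^2}\Big)=\tilde O\Big(\frac1{\varepsilon^2}\Big(1+\frac{n^2m^*}{W^2}\Big)\Big),$$
which is (3). □

## Appendix C. Proof of Theorem 3

The lower bound is Lemma 5. For the upper bound, use the parameters of Section 5.2. Since $m^*<2/\sqrt\eta$ and $\eta\le1/3000$, every level satisfies $m\sigma_m\le1$. Every call of Extend in Visit therefore satisfies $m'\sigma\le2$.

### Accuracy and cost of a scan

Consider a scan at level $m$, with $\sigma=\sigma_m$. After Step 1 of Visit$(u)$, the dictionary contains every value with hash prefix $u$ and probability at least $1/m'$. The same statement for the parent call shows that the values entered in this step have probability at most $2/m'$.

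A value can be entered only at prefixes of its own hash, and it stays in the dictionary while longer prefixes are visited. Thus it is reported at most once. Every value of probability at least $\sigma$ is reported, because the deepest visits have $m'\sigma\ge1$.

Lemma 6 applies to the calls of this scan together with the calls that built the dictionary. It is therefore likely that
$$|\tilde p_v-p_v|\le\sigma\quad\text{for all }v\in[d],\qquad\Big|\sum_{v\in A}(\tilde p_v-p_v)\Big|\le\sigma\sqrt{|A|},\tag{8}$$
where $A$ ranges over the at most $d+1$ sets $\{v:p_v>\theta\}$ with $\theta\ge\sigma$.

There are $2^j$ visits at depth $j$, and each reads $O(L/(m2^j\sigma^2))$ records. A scan thus reads $\tilde O(1/(m\sigma^2))=\tilde O(1/(m\varepsilon)^2)$ records. Level $m$ has at most $m^2$ calls of Match, so the whole algorithm reads $\tilde O(\varepsilon^{-2})$ records.

The collection phase of Visit$(u)$ sees at most $m'L$ distinct values, and these are independent of the hash function. By Lemma 4, with $\alpha=2^{-|u|}$ and $q=L$, it is likely that at most $4mL$ of them have prefix $u$. The algorithm aborts otherwise. A scan therefore needs $\tilde O(m)$ bits per attribute, including a random polynomial of degree less than $L$ that serves as the hash function.

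There are $\tilde O(\sqrt m)$ knots, and each marks $O(\sqrt m)$ grid points. A finished summary thus also takes $\tilde O(m)$ bits. At most $2W/m$ attributes are active at level $m$, so the total memory is $\tilde O(W)=\tilde O(n+\varepsilon^{-1/2})$.

### Proof of Lemma 3

At level $m=m^*$, (8) gives $z\le1/m+\sigma_m\le5m\eta$. So this level covers every grid point. If level $1$ covers $t$, then (4) follows term by term from $|\tilde p_v-p_v|\le\eta$.

It remains to show that $H_{2m}(t)$ satisfies (4) whenever level $m<m^*$ does not cover $t$. Put $\sigma=\sigma_m$ and
$$A=\{v:p_v>t+4\sigma\},\qquad G=\{v:|p_v-t|\le4\sigma\}.$$
Since $t$ is unmarked, $t>5m\eta\ge5\sigma$. All values in $A\cup G$ are therefore reported at level $m$. We claim that
$$|G|\le|A|/\sqrt m\qquad\text{and}\qquad|A|\ge m/2.\tag{9}$$

Suppose that $|G|>|A|/\sqrt m$. If $|G|\le L$, consider the sampling rate $\alpha=1$. Otherwise consider the rate with $L\le\alpha|G|<2L$. In both cases $\alpha|A|\le2L\sqrt m$. By the Chernoff bound, it is likely that the sample contains a member of $G$ and fewer than $5L\sqrt m$ members of $A$. We include this among the likely events for each grid point at which $|G|>|A|/\sqrt m$ and $t>5\sigma$.

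The largest sampled estimate of a value outside $A$ is then a knot. By (8), it lies in $[t-5\sigma,t+5\sigma]$. So $t$ is marked, a contradiction. This proves the first part of (9).

Since $t<z$, there are $m$ values whose estimates exceed $t$. By (8), they belong to $A\cup G$. Hence $|A|+|G|\ge m$, and the second part of (9) follows from the first.

The scans at level $2m$ have accuracy $\sigma'=\eta\sqrt{2m}<4\sigma$. Values in $A$ therefore remain above $t$, and values outside $A\cup G$ remain below $t$. Using (8) and (9),
$$|H_{2m}(t)-H(t)|\le\sigma'\sqrt{|A|}+\sigma'|G|\le(2+\sqrt2)\,\eta|A|\le4\eta|A|.$$
Every value in $A$ has probability greater than $t+4\eta$. So both $H(t-4\eta)-H(t)$ and $H(t)-H(t+4\eta)$ are at least $4\eta|A|$. This proves (4). □

### Computing the scores

Index the probabilities so that $p_1\ge p_2\ge\cdots$, padded with zeros. Put $F(j)=p_1+\dots+p_j$. For $t\ge0$ we have $F(j)\le jt+H(t)$, with equality at $t=p_j$ when $j\ge1$. Define
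$$\hat F(j)=\min_{t\in\Gamma}\big(jt+\hat H(t)\big).$$
The left inequality of (4) gives $\hat F(j)\ge F(j)-4\eta j$. For $j\ge1$, choose a grid point in $[p_j+4\eta,\,p_j+5\eta]$. The right inequality of (4) then gives $\hat F(j)\le F(j)+5\eta j$. Also $\hat F(0)=0$, because $\hat H(2)=0$.

Put $\hat p_j=\hat F(j)-\hat F(j-1)$ for $1\le j\le1/\eta$. The function $\hat F$ is concave and nondecreasing, so this sequence is nonnegative and nonincreasing. Its sum is at most $6$. For any nonnegative, nonincreasing sequence $(u_j)$, summation by parts gives
$$\Big|\sum_{j\le1/\eta}(\hat p_j-p_j)\,u_j\Big|\le5\eta\sum_{j\le1/\eta}u_j.\tag{10}$$

Define $q_j$ and $\hat q_j$ in the same way for a second attribute, and write
$$\hat p_j\hat q_j-p_jq_j=(\hat p_j-p_j)\hat q_j+(\hat q_j-q_j)p_j .$$
Apply (10) to both terms. Since $\sum_{j>1/\eta}p_jq_j\le\eta$, we get
$$\Big|\sum_{j\le1/\eta}\hat p_j\hat q_j-\langle P^\downarrow,Q^\downarrow\rangle\Big|\le30\eta+5\eta+\eta=36\eta.$$
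The same estimate applies to the two squared norms. This gives $f^{\pi E}$ to within $144\eta\le\varepsilon/2$. Each term of these sums can be recomputed from the stored summaries, so writing the scores takes no further records and only $\tilde O(1)$ further bits. □
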